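# Sharp Error Bounds for Semi-supervised Learning over Multitask Graphs with Label-Free Agents

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a semi-supervised network, some agents may never see a label and must learn from the predictions of their neighbors. Issa, Nassif, Rizk, and Sayed proposed a stochastic (sub-)gradient strategy for this setting. They bounded its steady-state mean-square error by $\mathcal O(\mu)+\mathcal O(\mu\eta^2)+\mathcal O(\eta)$, where $\mu$ is the step-size and $\eta$ is the regularization strength. Their theorem requires every agent $k$ to receive labels with probability $q_k>0$. We first determine the exact worst-case order of the error in that setting. We then remove the requirement $q_k>0$. For features with a regular density, we prove the sharp bound $\mathcal O(\mu)+\mathcal O(\eta^2/(q_k+\eta)^2)$. Finally, for Gaussian classes and the smooth regularizer, we show that agents without labels approach the line spanned by their Bayes classifier with mean-square error $\mathcal O(\mu)$, for every fixed $\eta>0$. Under an explicit graph condition, their probability of error exceeds the Bayes error by only $\mathcal O(\mu)$.**

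***Index Terms*—Decentralized classification, semi-supervised learning, graph regularization, mean-square-error stability, Bayes error.**

## I. Introduction

Networked agents that learn from streaming data usually cooperate by exchanging parameter vectors. For strongly convex costs, such strategies reach a mean-square error of the order of the step-size $\mu$, in both single-task [2] and multitask [3] problems. When agents observe different attributes, their parameters cannot be compared, and it is natural to exchange predictions instead [4].

Issa, Nassif, Rizk, and Sayed [1] developed this idea for networks in which labels are scarce. Their strategy penalizes, with strength $\eta$, the disagreement between the soft labels predicted by neighbors. For bounded features and small $\mu$, their main theorem states that the deviation $\widetilde{\boldsymbol w}_i$ from the minimizers of the individual costs obeys

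$$\limsup_{i\to\infty}\mathbb E\|\widetilde{\boldsymbol w}_i\|^2\le \mathcal O(\mu)+\mathcal O(\mu\eta^2)+\mathcal O(\eta). \tag{1}$$

This result assumes that each agent $k$ receives labels with probability $q_k>0$. Yet the largest experimental gains in [1] occur when most agents are *label-free*, meaning that $q_k=0$. Such an agent never takes a step on its strongly convex cost, and so it has no weight decay. It is driven only by a bounded non-convex penalty whose gradient vanishes at infinity, and even its stability is unclear. Moreover, the right-hand side of (1) does not vanish with $\mu$, so it does not show that cooperation produces a good classifier.

Related results do not settle these questions. The work [4] treats supervised agents with a convex quadratic penalty on linear outputs. The work [5] treats strongly convex costs with convex non-smooth penalties on the parameters. Its error recursion gives $\mathcal O(\mu)+\mathcal O(\eta^2)$ relative to the regularized solution, and hence $\mathcal O(\mu)$ when $\eta=\mathcal O(\sqrt\mu)$. The non-convex steady-state analyses in [6] and [7] assume dissipativity, which fails for a label-free agent, or a drift condition, which here has to be proved.

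Learning from another view's predictions goes back to co-training [8], for which a consistent batch procedure appears in [9]. Self-training approaches the Bayes error in rotationally symmetric mixtures when it is given an accurate initial classifier and its weights are normalized [10]. Our results concern the unmodified algorithm of [1] and allow arbitrary initialization.

Sec. II recalls the algorithm. Sec. III proves the error bounds and their sharpness, Sec. IV studies the probability of error for Gaussian data, and Sec. V concludes.

## II. Decentralized semi-supervised multitask learning

Consider a connected graph on $N\ge2$ agents with symmetric weights $a_{k\ell}\ge0$, where $a_{kk}=0$, and let $d_k=\sum_\ell a_{k\ell}$. At time $i\ge1$, agent $k$ observes a feature vector $\boldsymbol h_{k,i}\in\mathbb R^{M_k}$. The label $\boldsymbol\gamma_k(i)=\pm1$ is revealed only when a binary variable $\boldsymbol\epsilon_k(i)$ equals one. The agent has a cost $J_k$ with minimizer $w_k^o$. The main example is

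$$J_k(w)=\mathbb E\ln\big(1+e^{-\boldsymbol\gamma_k(i)\boldsymbol h_{k,i}^\top w}\big)+\frac\rho2\|w\|^2,\qquad\rho>0. \tag{2}$$

The algorithm of [1] consists of a self-learning step and a social learning step:

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\mu\,\boldsymbol\epsilon_k(i)\widehat{\nabla J}_k(\boldsymbol w_{k,i-1}), \tag{3}$$

$$\boldsymbol w_{k,i}=\boldsymbol\psi_{k,i}-\mu\eta\,\boldsymbol g_{k,i}(\boldsymbol\psi_{k,i}). \tag{4}$$

For a fixed slope $c>0$, agent $\ell$ sends the message $\boldsymbol t_{\ell,i}=\tanh(c\boldsymbol h_{\ell,i}^\top\boldsymbol\psi_{\ell,i})$, and

$$\boldsymbol g_{k,i}(v)=c\boldsymbol h_{k,i}\operatorname{sech}^2(c\boldsymbol h_{k,i}^\top v)\sum_\ell a_{k\ell}f'\big(\tanh(c\boldsymbol h_{k,i}^\top v)-\boldsymbol t_{\ell,i}\big). \tag{5}$$

The *smooth* regularizer has $f'(x)=x$, and the *sparse* regularizer has $f'(x)=\operatorname{sign}(x)$. Since $|x|\operatorname{sech}^2x\le1/2$, both satisfy

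$$\|\boldsymbol g_{k,i}(v)\|\le2cd_k\|\boldsymbol h_{k,i}\|,\qquad |v^\top\boldsymbol g_{k,i}(v)|\le d_k. \tag{6}$$

Our analysis goes beyond (1) in three ways. First, Theorem 1 gives the exact worst-case dependence on $(\mu,\eta,q_k)$ and does not need bounded features. Its $\eta^2$ term comes from the same kind of elementary estimate as in [5]. Second, Theorem 2, the main result, covers label-free agents for both regularizers. In the smooth case its bound stays finite as $\eta/q_k\to\infty$. Third, Theorem 3 shows that, for Gaussian data, the decision rules of label-free agents can be optimal up to $\mathcal O(\mu)$ without letting $\eta$ vanish.

## III. Stability analysis

Let $\mathcal F_{i-1}$ be the history before time $i$, and write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$. The initial iterates have finite second moments. We set $\tau=\mu\eta$ and

$$\mathrm{MSE}_k=\limsup_{i\to\infty}\mathbb E\|w_k^o-\boldsymbol w_{k,i}\|^2.$$

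The positive constants $C$ and $\delta$ may change from line to line. They never depend on $\mu$, on $i$, or on the initialization. In proofs we drop boldface, and we drop indices that are fixed.

### A. Agents that receive labels

**Assumption 1** *The variables $\boldsymbol\epsilon_k(i)$ are independent Bernoulli variables with means $q_k\in[0,1]$. They are independent of the history and of the data at time $i$.*

**Assumption 2** *Each cost is twice differentiable, with $0<\lambda_{k,\min}I\le\nabla^2J_k\le\lambda_{k,\max}I$.*

**Assumption 3** *The gradient noise $\boldsymbol s_{k,i}(w)=\nabla J_k(w)-\widehat{\nabla J}_k(w)$ and the features satisfy*

$$\mathbb E_i\boldsymbol s_{k,i}(w)=0,\qquad\mathbb E_i\|\boldsymbol s_{k,i}(w)\|^2\le\beta_k^2\|w\|^2+\sigma_k^2,\qquad\mathbb E\|\boldsymbol h_{k,i}\|^2\le H_k^2.$$

These are the assumptions of [1], except that $q_k$ may vanish and the features may be unbounded. We call agent $k$ *labeled* if $q_k>0$.

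**Theorem 1** *Let Assumptions 1–3 hold, let $q_k>0$, and fix*

$$\mu_0<\mu_k^\star\triangleq\min_{\lambda\in\{\lambda_{k,\min},\lambda_{k,\max}\}}\frac{2\lambda}{\lambda^2+\beta_k^2}. \tag{7}$$

*For both regularizers, all $0<\mu\le\mu_0$, and all $\eta\ge0$,*

$$\mathrm{MSE}_k\le C\left(\mu+\frac{\mu\eta^2}{q_k}+\min\Big\{\frac{\eta^2}{q_k^2},\frac\eta{q_k}\Big\}\right). \tag{8}$$

*The constant depends only on $\mu_0$, $c$, $d_k$, $\|w_k^o\|$, and the constants of agent $k$ in Assumptions 2 and 3.*

*Proof.* Let $X_i=\mathbb E\|w^o-w_i\|^2$ and $X_i'=\mathbb E\|w^o-\psi_i\|^2$. When $\epsilon(i)=1$, the mean-value theorem shows that (3) multiplies the mean-square error by at most

$$\max_{\lambda\in\{\lambda_{\min},\lambda_{\max}\}}(1-\mu\lambda)^2+(1+\zeta)\mu^2\beta^2$$

and adds at most $C_\zeta\mu^2$, for any $\zeta>0$. By (7), for small $\zeta$ this factor is at most $1-2\delta\mu$. Therefore

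$$X_i'\le(1-2\delta\mu q)X_{i-1}+C\mu^2q.$$

Step (4) gives $X_i\le X_i'+2\tau\,\mathbb E[(w^o-\psi_i)^\top g(\psi_i)]+C\tau^2$. The cross term is at most $\delta\mu qX_i'+C\mu\eta^2/q$ by Young's inequality. It is also at most $C\mu\eta$ by (6). Hence $X_i\le(1-\delta\mu q)X_{i-1}+C\mu qB$, where $B$ is the expression in parentheses in (8). Iterating proves the claim. ■

The threshold (7) is exact. For $\eta=0$, $J(w)=\lambda w^2/2$, and noise $\pm(\beta^2w^2+1)^{1/2}$, the error diverges once $\mu\ge2\lambda/(\lambda^2+\beta^2)$. For $\beta=0$, condition (37) of [1] allows $\mu<2/(q\lambda)$, which includes divergent step-sizes if $q<1$. We therefore read (1) as a statement about sufficiently small $\mu$.

### B. Arbitrary label probabilities

The bound (8) diverges as $q_k\to0$, and Sec. III-C shows that this cannot be avoided under Assumptions 1–3 alone. A regularity condition on the data removes the divergence.

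**Assumption 4 (at agent $k$)** *The network data at time $i$ have a fixed law and are independent of $\mathcal F_{i-1}$. Each agent's gradient approximation is a function of its iterate and its own current data. The vector $\boldsymbol h_{k,i}$ has a continuous density $\pi_k(h)\le C(1+\|h\|)^{-M_k-10}$ that does not vanish identically on any hyperplane through the origin. The conditional law of the other agents' data given $\boldsymbol h_{k,i}=h$ is continuous in total variation on $\{\pi_k>0\}$.*

The features of different agents may be dependent. For example, the distributional conditions hold when the features are jointly non-degenerate Gaussian given the labels.

**Theorem 2** *Under Assumptions 1–3, there are $\mu_0,C>0$ such that, whenever $\eta>0$ and $\mu(1+\eta)\le\mu_0$,*

$$\mathrm{MSE}_k\le C\left(\mu+\frac{\eta^2}{(q_k+\eta)^2}\right) \tag{9}$$

*in each of the following cases.*

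*(a) The regularizer is smooth and Assumption 4 holds at agent $k$. The constants do not depend on $\eta$ or on $q_1,\dots,q_N\in[0,1]$.*

*(b) The regularizer is sparse, at least one agent is labeled, Assumption 4 holds at every label-free agent, and $\eta\le\bar\eta$ for an arbitrary fixed $\bar\eta$. The constants may depend on $\bar\eta$ and on the positive $q_\ell$.*

The proof uses two lemmas. The first shows that the social learning step pulls large iterates back toward the origin. In the smooth case it does so whatever the neighbors' iterates are. Write

$$w=w_{k,i-1},\qquad r=\|w\|,\qquad w'=w-\tau g_{k,i}(w),\qquad U=\|w'\|^2-r^2.$$

For a label-free agent, $w'$ is the next iterate.

**Lemma 1** *Let Assumptions 1–3 hold, let Assumption 4 hold at $k$, and let $\mu,\tau\le1$. Then*

$$\mathbb E_i|U|^j\le\frac{C\tau^j}{1+r},\qquad1\le j\le9/2. \tag{10}$$

*In the smooth case, there are $\delta,\tau_0>0$ and $R\ge1$ such that*

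$$\mathbb E_iU\le-\delta\tau/r\qquad\text{if }r\ge R\text{ and }\tau\le\tau_0. \tag{11}$$

*In the sparse case, for any neighbor $\ell$ and any $L$, (11) holds on the event $\{\|w_{\ell,i-1}\|\le L\}$, with constants that depend on $L$.*

*Proof.* With $x=ch^\top w$,

$$U=-2\tau\sum_\ell a_{k\ell}\,x\operatorname{sech}^2(x)f'(\tanh x-t_\ell)+\tau^2\|g(w)\|^2.$$

Both $|U|/\tau$ and $\|g(w)\|^2$ are at most $C\operatorname{sech}(x)(1+\|h\|)^2$. For $r\ge1$, put $\hat w=w/r$ and substitute $h=z+x\hat w/(cr)$ with $z\perp\hat w$. The decay of $\pi_k$ gives

$$\mathbb E_i[\operatorname{sech}(x)(1+\|h\|)^9]\le C/(1+r).$$

For $r<1$ this bound is immediate. It proves (10), and it shows that $\mathbb E_i\|g(w)\|^2\le C/(1+r)$.

Let $\xi$ collect the other agents' current data and variables $\epsilon_\ell(i)$. Given $\mathcal F_{i-1}$, the messages $t_\ell$ are functions of $\xi$. Let $\Pi_h$ be $\pi_k(h)$ times the conditional law of $\xi$ given $h$, and define

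$$\nu_{\hat w}=\int_{\hat w^\perp}\Pi_z\,dz,\qquad\omega(s)=\sup_{\|\hat w\|=1,\,|v|\le s}\int_{\hat w^\perp}\|\Pi_{z+v\hat w}-\Pi_z\|_{\rm TV}\,dz.$$

The map $h\mapsto\Pi_h$ is uniformly continuous on compact sets, and its norm is $\pi_k(h)$. Hence $\omega$ is bounded and $\omega(s)\to0$ as $s\to0$. The mass of $\nu_{\hat w}$ is a positive continuous function on the unit sphere, so it is at least some $\pi_0>0$.

The same substitution, followed by $u=\tanh x$, yields

$$\left|cr\,\mathbb E_i\big[x\operatorname{sech}^2(x)f'(\tanh x-t_\ell)\big]-\int\Lambda(t_\ell)\,d\nu_{\hat w}\right|\le2\int|x|\operatorname{sech}^2(x)\,\omega\Big(\frac{|x|}{cr}\Big)dx,$$

where $\Lambda(t)=\int_{-1}^1\operatorname{artanh}(u)f'(u-t)\,du$. The right-hand side tends to zero as $r\to\infty$. To prove (11), it therefore suffices to show that $\Lambda\ge0$ and that $\int\Lambda(t_\ell)\,d\nu_{\hat w}$ is bounded away from zero for one neighbor.

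In the smooth case $\Lambda\equiv1$, so the integral is at least $\pi_0$.

In the sparse case $\Lambda(t)=2\int_{|t|}^1\operatorname{artanh}(u)\,du$, which is positive on $(-1,1)$ and decreasing in $|t|$. Integrating $\Pi_h$ over the slab $0\le h^\top\hat w\le s$ shows that, for every measurable set $A$,

$$\nu_{\hat w}(A)\le\mathbb P(\xi\in A)/s+\omega(s).$$

Fix $s$ with $\omega(s)\le\pi_0/4$, and take $A=\{|h_\ell^\top\psi_\ell|>L'\}$. Since $\mathbb E_i|h_\ell^\top\psi_\ell|\le C(1+L)$, Markov's inequality gives $\nu_{\hat w}(A)\le\pi_0/2$ for large $L'$. The integral is then at least $\Lambda(\tanh(cL'))\pi_0/2$. ■

The drift (11) decays like $1/r$, so we pass to the third power of the norm. For $R\ge0$, let $G_R(w)=(\|w\|^2-R^2)_+^{3/2}$ and $D=G_R(w')-G_R(w)$. Hölder continuity of the square root gives $|D-\frac32(r^2-R^2)_+^{1/2}U|\le|U|^{3/2}$. By (10),

$$\mathbb E_iD\le\tfrac32(r^2-R^2)_+^{1/2}\,\mathbb E_iU+C\tau^{3/2},\qquad\mathbb E_i[D^2+|D|^3]\le C\tau(1+r^2). \tag{12}$$

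The next lemma turns a constant negative drift into a moment bound. It is in the spirit of [11], but it allows the increments to grow and is uniform in $\tau$. Time-varying Lyapunov functions of a similar kind appear in [12].

**Lemma 2** *Let $p\in\{8/3,3\}$ and $\Phi(y,T)=y^p/(y+T)^2$ for $y\ge0$ and $T\ge1$. Suppose that $0<\tau\le1$ and that a random variable $D\ge-y$ satisfies*

$$\mathbb ED\le-\delta\tau+K\tau\mathbf 1\{y\le K\},\qquad\mathbb E[D^2+|D|^3]\le K\tau(1+y)^{2/3}. \tag{13}$$

*Then, with $C$ depending only on $\delta$ and $K$,*

$$\mathbb E\Phi(y+D,T)\le\Phi(y,T+\delta\tau/6)+C\tau/T^2. \tag{14}$$

*Consequently, let $Y_i\ge0$ be adapted, with $\mathbb EY_0^{p-2}<\infty$ and $Y_i\le Y_{i-1}+D_i$. If (13) holds for $D_i$ conditionally on $\mathcal F_{i-1}$, with $y=Y_{i-1}$, then $\limsup_i\mathbb EY_i^{p-2}\le C$.*

*Proof.* Differentiation gives

$$\tfrac23\Phi\le y\Phi_y\le3\Phi,\qquad y^2|\Phi_{yy}|\le C\Phi,\qquad-\Phi_T\le3\Phi_y.$$

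It follows that

$$\Phi(y+D,T)-\Phi(y,T)-\Phi_yD\le C\frac{(y+|D|)^{p-2}D^2}{(y+T)^2}.$$

For $D\ge-y/2$ this is Taylor's theorem. For $D<-y/2$ the left-hand side is at most $\Phi_y|D|\le2\Phi_yD^2/y$.

The right-hand side has mean at most $C\tau(1+y)^{p-4/3}/(y+T)^2$. Since $\Phi_y\ge\frac23y^{p-1}/(y+T)^2$, half of the drift absorbs this term for large $y$. Thus

$$\mathbb E\Phi(y+D,T)\le\Phi(y,T)-\tfrac12\delta\tau\Phi_y+C\tau/T^2.$$

Convexity of $\Phi$ in $T$ now gives (14).

For the last claim, fix $n$ and apply (14) at each time $j\le n$ with $T_j=1+(n-j)\delta\tau/6$. Since $\sum_j\tau/T_j^2\le1+6/\delta$, we get $\mathbb E\Phi(Y_n,1)\le\mathbb E\Phi(Y_0,T_0)+C$. The first term on the right vanishes as $n\to\infty$, by dominated convergence. Finally, $y^{p-2}\le1+4\Phi(y,1)$. ■

*Proof of Theorem 2(a).* If $\eta\le q$, then (9) follows from (8). If $\eta>q$, it suffices to bound $S=\limsup_i\mathbb E\|w_{k,i}\|^2$ by a constant.

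Take $p=8/3$ and $V_T(w)=\Phi(\|w\|^3,T)$. By Lemma 1 and (12), the variable $D=\|w'\|^3-r^3$ satisfies (13) with $y=r^3$ when $\tau$ is small. Hence

$$\mathbb E_iV_T(w')\le V_{T+\delta\tau/6}(w)+C\tau/T^2.$$

It remains to account for the self-learning step. The function $V_1$ has a bounded Hessian, and $V_T(w)=T^{2/3}V_1(T^{-1/3}w)$. So $\|\nabla^2V_T\|\le C$ and $\|\nabla V_T(w)\|\le Cr$, uniformly in $T$. For large $r$ we have $w^\top\nabla J(w)\ge\lambda_{\min}r^2/2$. Together with $y\Phi_y\ge\frac23\Phi$, this gives

$$\nabla V_T(w)^\top\nabla J(w)\ge\lambda_{\min}V_T(w)-C\qquad\text{for all }w.$$

The difference $e=w_{k,i}-w'=\psi-w-\tau[g(\psi)-g(w)]$ vanishes unless $\epsilon_k(i)=1$. In the smooth case,

$$\|g(\psi)-g(w)\|\le C\min\{\|h\|,\|h\|^2\|\psi-w\|\}.$$

Condition on $\mathcal F_{i-1}$ and $\epsilon_k(i)=1$. Then $\psi-w$ has mean $-\mu\nabla J(w)$ and second moment at most $C\mu^2(1+r)^2$. Since $\mathbb E\|h\|^6<\infty$, the Cauchy–Schwarz inequality gives

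$$\|\mathbb Ee+\mu\nabla J(w)\|+\mathbb E\big[\|w'-w\|\|e\|\big]\le C\mu\tau(1+r),\qquad\mathbb E\|e\|^2\le C\mu(\mu+\tau)(1+r)^2.$$

Insert these bounds into

$$V_T(w'+e)\le V_T(w')+\nabla V_T(w)^\top e+C\|w'-w\|\|e\|+C\|e\|^2,$$

and average over $\epsilon_k(i)$. Because $V_T$ decreases in $T$, we obtain

$$\mathbb E_iV_T(w_{k,i})\le(1-\mu q\lambda_{\min})V_{T+\delta\tau/6}(w)+\frac{C\tau}{T^2}+C\mu q\big[1+(\mu+\tau)r^2\big].$$

Iterate this inequality with the values $T_j$ from Lemma 2. If $q=0$, the result is $S\le C$. If $q>0$, summing the geometric series gives $S\le C+C(\mu+\tau)S$, and $S$ is finite by Theorem 1. Since $\mu+\tau\le\mu_0$, a small $\mu_0$ gives $S\le2C$. ■

*Proof of Theorem 2(b).* Theorem 1 covers the labeled agents. For the others, we build a Lyapunov function $Y=\sum_kK_kY_k$ for the whole network. We choose radii $R_k\ge1$ below, and we let $I_k$ be the indicator of $\{\|w_{k,i-1}\|>2R_k\}$.

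Let $k$ be labeled, and put $e=w_{k,i}-w$. For either regularizer, strong convexity and (6) give a radius $R_k$ such that

$$w^\top\mathbb E_ie\le-\delta\mu r^2\ \text{ for }r\ge R_k,\qquad\mathbb E_i\|e\|^2\le C\mu^2(1+r)^2\ \text{ for all }r. \tag{15}$$

Define

$$G(w)=\ln\big(1+(\|w\|-R_k)_+^2\big),\qquad D'=\max\{G(w+e)-G(w),-1\},\qquad\zeta=\frac{\|e\|}{1+r}.$$

Then $D'\le\nabla G(w)^\top e+C\zeta^2$ and $|D'|^2+|D'|^3\le C\zeta^2$. For $\zeta\le1/2$ this holds because, between $w$ and $w+e$, the gradient of $G$ is $\mathcal O((1+r)^{-1})$ and has Lipschitz constant $\mathcal O((1+r)^{-2})$. For $\zeta>1/2$ it holds because $|D'|\le C\ln(1+\zeta)$. Set $Y_k=\eta G$ and $D_k=\eta D'$. By (15),

$$\mathbb E_iD_k\le\tau(-\delta_kI_k+C\mu),\qquad\mathbb E_i[D_k^2+|D_k|^3]\le C\tau.$$

Now take the label-free agents in order of their distance from the labeled set. Give each such agent $k$ a parent $k^-$, which is a neighbor closer to that set. Let $R_k$ be the radius from Lemma 1 with $\ell=k^-$ and $L=2R_{k^-}$. Set $Y_k=G_{R_k}$, and let $D_k$ be its increment. By (10)–(12),

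$$\mathbb E_iD_k\le\tau\big(-\delta_kI_k+C_kI_{k^-}+C\sqrt\mu\big).$$

Starting from the leaves, choose weights such that $K_k\delta_k\ge1+\sum_{j:\,j^-=k}K_jC_j$. The increment of $Y$ is at most $D=\sum_kK_kD_k$, and

$$\mathbb E_iD\le\tau\Big(-\sum_kI_k+C\sqrt\mu\Big).$$

If all the $I_k$ vanish, then $Y$ is bounded by a constant. Also, $1+\|w_k\|^2\le C(1+Y)^{2/3}$ for every label-free $k$. Hence (13) holds for small $\mu$. Lemma 2 with $p=8/3$ gives $\mathrm{MSE}_k\le C$ for these agents, which is (9) at $q_k=0$. ■

### C. Sharpness

**Proposition 1** *Let $\mu\le1$. There are two-agent networks, in which the constants of agent 1 are absolute, with the following properties.*

*(i) For either regularizer and any $(\mu,\eta,q_1)$ with $q_1>0$, each of the three terms in (8) is attained up to an absolute factor.*

*(ii) In the setting of Theorem 2(a), $\mathrm{MSE}_1\ge\delta\eta^2/(q_1+\eta)^2$ for any $\eta>0$ and $q_1\in[0,1]$.*

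*(iii) For either regularizer, with $q_1=0$ and Assumption 4 at agent 1, $\mathrm{MSE}_1=\infty$ once $\mu\eta$ exceeds an absolute constant.*

*Proof.* Let $a_{12}=c=1$. Agent 2 is scalar, with $h_2=1$, $q_2=1$, and the exact gradient of $(w-L)^2/2$. It starts at $L$, where $L\ge2$ and $2\eta\operatorname{sech}^2(L-1)\le1$. By induction, $|w_{2,i}-L|\le1$. Its message $t_2$ therefore lies in $[1/2,1]$, and it is determined by the past.

Agent 1 has cost $\|w\|^2/2$, starts at zero, and uses exact gradients unless stated otherwise. Write $q=q_1$ and $X_i=\mathbb E\|w_{1,i}\|^2$.

(i) Zero features and gradient noise $\pm1$ give $\mathrm{MSE}_1=\mu/(2-\mu)$.

Next, let $M_1=2$ and let $h_{1,i}$ be a unit vector orthogonal to $w_{1,i-1}$, which Assumptions 1–3 permit. Then $X_i\ge(1-2\mu q+\mu^2q)X_{i-1}+\tau^2/4$, so $\mathrm{MSE}_1\ge\mu\eta^2/(8q)$.

Finally, let $M_1=1$ and let the feature be a constant $h_0\in(0,1]$. Since $\operatorname{sech}^2(x)f'(t_2-\tanh x)\ge\frac12-C|x|$,

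$$\mathbb Ew_{1,i}-\mathbb Ew_{1,i-1}\ge\mu\Big[\tfrac12\eta h_0-(q+C\eta h_0^2)\sqrt{X_{i-1}}\Big].$$

If $\mathrm{MSE}_1$ is finite, then the means are bounded, and so $\sqrt{\mathrm{MSE}_1}\ge\eta h_0/(2q+2C\eta h_0^2)$. The choice $h_0^2=\min\{1,q/\eta\}$ gives the third term of (8).

(ii) Let the features be independent $\mathcal N(1,1)$ variables. The function $\operatorname{sech}^2(x)(t_2-\tanh x)$ is Lipschitz and equals $t_2$ at zero. Hence the last display holds with $h_0=1$, and the claim follows in the same way.

(iii) Let the features be independent $\mathcal N(0,I_2)$ vectors. Then $x\sim\mathcal N(0,r^2)$ is independent of the component of $h$ orthogonal to $w$, and $|f'(\tanh x-t_2)|\ge1/2$ for $x\le0$. The formula for $U$ gives $\mathbb E_iU\ge(\delta\tau^2-C\tau)/(1+r)$. For large $\tau$, Jensen's inequality yields $X_i\ge X_{i-1}+(1+\sqrt{X_{i-1}})^{-1}$, so $X_i\to\infty$. ■

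Part (iii) shows that Theorem 2 needs a restriction on $\mu\eta$, although Theorem 1 needs none.

## IV. Classification results for Gaussian data

A label-free agent never uses $J_k$, so it need not approach $w_k^o$. Its decisions, however, depend only on the direction of its iterate. We study this direction for data of the type used in the synthetic experiments of [1]:

$$\boldsymbol h_{k,i}=\boldsymbol\gamma_k(i)m_k+\boldsymbol v_{k,i},\qquad\boldsymbol v_{k,i}\sim\mathcal N(0,\Sigma_k),\quad m_k\ne0,\quad\Sigma_k>0. \tag{16}$$

The noise vectors are independent of each other and of the labels. The data are i.i.d. over time and independent of the initialization. The labels have mean zero and correlations $\varrho_{k\ell}=\mathbb E\boldsymbol\gamma_k(i)\boldsymbol\gamma_\ell(i)$.

Throughout this section, the costs are (2) with single-sample gradients, the regularizer is smooth, and at least one agent is labeled. Assumptions 2–4 then hold. We fix $\eta>0$ and the $q_k$ in Assumption 1, and constants may depend on them.

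Let $\kappa_k^2=m_k^\top\Sigma_k^{-1}m_k$. The Bayes classifier of agent $k$ has weight vector $\Sigma_k^{-1}m_k$ and error $Q(\kappa_k)$, where $Q$ is the Gaussian tail function. Let $\mathcal L_k$ be the line spanned by this vector, and let $\mathrm{err}_k(w)$ be the probability of error of the rule $\operatorname{sign}(h^\top w)$. Define $\mathcal S=\{k:q_k<2c\eta d_k\}$ and

$$\chi(\kappa)=\sup_{\substack{x\sim\mathcal N(\alpha,s^2)\\0<\alpha\le\kappa s}}\frac{\mathbb E[\tanh x]\;\mathbb E[x\operatorname{sech}^2x]}{\mathbb E[x\tanh x\operatorname{sech}^2x]}. \tag{17}$$

**Theorem 3** *Let $k$ be label-free. For all sufficiently small $\mu$ and every initialization with finite third moments,*

$$\limsup_{i\to\infty}\mathbb E\operatorname{dist}^2(\boldsymbol w_{k,i},\mathcal L_k)\le C\mu. \tag{18}$$

*Suppose, in addition, that $\varrho_{j\ell}>0$ on every edge and that the matrix $\mathcal B=[\chi(\kappa_j)a_{j\ell}\varrho_{j\ell}/d_j]_{j,\ell\in\mathcal S}$ has spectral radius less than one. Then*

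$$\limsup_{i\to\infty}\mathbb E\,\mathrm{err}_k(\boldsymbol w_{k,i})\le Q(\kappa_k)+C\mu. \tag{19}$$

For small $\eta$, the set $\mathcal S$ consists of the label-free agents. By Lemma 3 below, the spectral condition holds on every connected graph if $\kappa_j<1$ for all $j\in\mathcal S$. In that case one labeled agent suffices. The condition also holds for arbitrary $\kappa_j$ if no two agents of $\mathcal S$ are adjacent, or if $\sum_{\ell\in\mathcal S}a_{j\ell}\varrho_{j\ell}<d_j/3$ for all $j\in\mathcal S$.

### A. Geometry of the regularized cost

**Lemma 3** *It holds that $\chi(\kappa)\le\min\{3,\max\{\kappa,\kappa^2\}\}$.*

*Proof.* Put $\lambda=\alpha/s^2$ and $\theta=\mathbb E\tanh x$. Every integrable odd function $u$ satisfies $\mathbb Eu(x)=\mathbb E[u(x)\tanh(\lambda x)]$. Since $\tanh(\lambda|x|)\le\max\{1,\lambda\}\tanh|x|$, the ratio in (17) is at most $\max\{1,\lambda\}\theta$. Moreover, $\theta\le\mathbb E\operatorname{sign}x\le\kappa$ and $\lambda\theta\le\lambda\alpha\le\kappa^2$. This proves the second bound, and it proves the first when $\lambda\le3$.

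Let $\lambda>3$, and let $\mathbb E'$ denote expectation after reweighting the law of $x$ by $\operatorname{sech}^2x$. Chebyshev's association inequality gives $\mathbb E'[x\tanh x]\ge\mathbb E'[x]\,\mathbb E'[\tanh x]$. The reweighted law has an increasing density, proportional to $e^{2x}\operatorname{sech}^2x$, with respect to $\mathcal N(\alpha-2s^2,s^2)$. Hence

$$\mathbb E'\tanh x\ge\mathbb E\tanh(x-2s^2)\ge\theta/3.$$

The last step uses $\alpha-2s^2\ge\alpha/3$ and the concavity of $\theta$ as a function of $\alpha\ge0$. Concavity holds because the derivative $\mathbb E\operatorname{sech}^2x$ is even and log-concave in $\alpha$. The ratio is therefore at most $3$. ■

For $\mathcal W=\operatorname{col}\{w_k\}$, define

$$F(\mathcal W)=\sum_kq_kJ_k(w_k)+\frac\eta2\sum_{k<\ell}a_{k\ell}\,\mathbb E\big[\tanh(ch_k^\top w_k)-\tanh(ch_\ell^\top w_\ell)\big]^2.$$

The first part of the next lemma uses Stein's identity, as in the classical work on regression under a misspecified link [13].

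**Lemma 4** *If $k$ is label-free, then $\operatorname{dist}(w_k,\mathcal L_k)\le C\|\nabla F(\mathcal W)\|$ on each compact set. Under the additional hypotheses of Theorem 3, every critical point of $F$ satisfies $m_k^\top w_k>0$ for all $k$.*

*Proof.* The vectors $z_k=\gamma_kh_k\sim\mathcal N(m_k,\Sigma_k)$ are independent of each other and of the labels. Put

$$x_k=cz_k^\top w_k,\qquad\alpha_k=\mathbb Ex_k,\qquad\theta_k=\mathbb E\tanh x_k,\qquad b_k=\sum_\ell a_{k\ell}\varrho_{k\ell}\theta_\ell.$$

Note that $|b_k|<d_k$. With $\varphi(x)=\operatorname{sech}^2(x)(d_k\tanh x-b_k)$,

$$\nabla_kF=q_k\nabla J_k(w_k)+c\eta\,\mathbb E[z_k\varphi(x_k)]. \tag{20}$$

If $q_k=0$, Stein's identity gives

$$(c\eta)^{-1}\Sigma_k^{-1}\nabla_kF=\mathbb E[\varphi(x_k)]\,\Sigma_k^{-1}m_k+c\,\mathbb E[\varphi'(x_k)]\,w_k. \tag{21}$$

The two expectations never vanish together. If $w_k=0$, then $\varphi'(0)=d_k>0$. Otherwise, suppose that $\mathbb E\varphi(x_k)=0$. The function $\varphi$ changes sign exactly once, from negative to positive, at some point $x^\ast$. Therefore

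$$\operatorname{Var}(x_k)\,\mathbb E\varphi'(x_k)=\mathbb E[(x_k-x^\ast)\varphi(x_k)]>0.$$

On a compact set we thus have $|\mathbb E\varphi|+|\mathbb E\varphi'|\ge\delta$. Where $|\mathbb E\varphi'|$ is below a small enough threshold, (21) keeps $\|\nabla_kF\|$ away from zero. Elsewhere, we divide (21) by $c\,\mathbb E\varphi'$. In both cases the first claim follows.

Now let $\nabla F=0$. The logistic cost satisfies

$$w_k^\top\nabla J_k=\rho\|w_k\|^2+\frac1{2c}\mathbb E\Big[x_k\tanh\frac{x_k}{2c}\Big]-\frac{\alpha_k}{2c}\ge-\frac{\alpha_k}{2c}.$$

Multiplying (20) by $w_k^\top$ therefore gives

$$-\frac{q_k\alpha_k}{2c\eta}+d_k\,\mathbb E[x_k\tanh x_k\operatorname{sech}^2x_k]\le b_k\,\mathbb E[x_k\operatorname{sech}^2x_k]. \tag{22}$$

Both $\theta_k$ and $\mathbb E[x_k\operatorname{sech}^2x_k]$ have the sign of $\alpha_k$. The latter has modulus at most $|\alpha_k|$, because $x\operatorname{sech}^2x$ is odd and 1-Lipschitz.

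Suppose that $\alpha_k<0$. Then (22) forces $b_k<0$ and $k\in\mathcal S$. Since $\alpha_k^2\le\kappa_k^2\operatorname{Var}(x_k)$, we may apply (17) to $-x_k$, and (22) gives $d_k|\theta_k|\le\chi(\kappa_k)|b_k|$. It follows that the nonnegative vector $v=(\max\{-\theta_k,0\})_k$ is supported on $\mathcal S$ and satisfies $v\le\mathcal Bv$ there. The spectral condition implies $v=0$, so $\alpha_k\ge0$ for every $k$.

Suppose finally that $\alpha_k=0$. Then (22) gives $w_k=0$, and (20) becomes $(q_k/2+c\eta b_k)m_k=0$. Hence $q_k=0$, and $\alpha_\ell=0$ for every neighbor $\ell$. By connectivity, all agents would be label-free, which is a contradiction. ■

### B. Steady-state behavior

A descent inequality normally controls only time averages. The next lemma gives control of the iterates $\mathcal W_i=\operatorname{col}\{w_{k,i}\}$ themselves. Its second step is the zero–two argument of [14], [15].

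**Lemma 5** *Let $\mu$ be small, let $V\ge0$ be continuous, and let $\Gamma\ge0$. Suppose that*

$$\mathbb E_iV(\mathcal W_i)\le V(\mathcal W_{i-1})-\mu\Gamma(\mathcal W_{i-1})+C\mu^2(1+\|\mathcal W_{i-1}\|^2). \tag{23}$$

*Then $\limsup_i\mathbb E[\Gamma(\mathcal W_i)\mathbf 1\{\|\mathcal W_i\|\le L\}]\le C'\mu$ for every $L$, with $C'$ independent of $L$ and $\mu$.*

*Proof.* Let $P$ be the transition kernel of the Markov chain $\mathcal W_i$. Total variation is normalized so that mutually singular laws are at distance $2$.

*Step 1: consecutive laws overlap.* Fix a label vector of positive probability, and set $\epsilon_k=1$ at all labeled agents. One iteration is then a real-analytic map $\Psi(\mathcal W,h)$, where the feature vector $h$ of the network has a positive continuous density. Number the agents so that the labeled ones come first and each label-free agent has an earlier neighbor.

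Call agent $\ell$ *active* if it is labeled or if $w_\ell\ne0$. Its message depends on $h$ only through $h_\ell$ and vanishes at $h_\ell=0$. If $\ell$ is active, the message is not identically zero.

An inactive agent $k$ with an active neighbor $\ell$ can be activated in one step. Take small $h_k\ne0$ and $h_\ell$ with $t_\ell\ne0$, and set the other features to zero. Active agents stay active if these features are small enough. Thus, from any state, finitely many steps make all agents active. Zero features then multiply the labeled blocks by $1-\mu\rho$ and leave the others fixed. The state converges to a point $\overline{\mathcal W}$ whose labeled blocks are zero and whose other blocks are nonzero.

We claim that $\det\partial_h\Psi(\overline{\mathcal W},h)\not\equiv0$. Let $\Delta_j(h_1,\dots,h_j)$ be the Jacobian determinant of the first $j$ blocks with respect to $h_1,\dots,h_j$, with the later features set to zero. When $j$ is the number of labeled agents, the Jacobian at zero is $\operatorname{diag}\{\mu\gamma_kI/2\}$, so $\Delta_j\not\equiv0$. For each later $j$, the Jacobian at $h_j=0$ is block triangular, and

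$$\Delta_j(h_1,\dots,h_{j-1},0)=\Delta_{j-1}(h_1,\dots,h_{j-1})\Big(c\tau\sum_{\ell<j}a_{j\ell}t_\ell\Big)^{M_j}.$$

Both factors are analytic and not identically zero. The claim follows by induction.

Apply the inverse function theorem to $(\mathcal W,h)\mapsto(\mathcal W,\Psi(\mathcal W,h))$. It shows that the laws $P(\mathcal W,\cdot)$ dominate one nonzero measure for all $\mathcal W$ in a neighborhood of $\overline{\mathcal W}$. The path constructed above lies in this neighborhood at two consecutive times. By continuity, the chain does so with probability bounded below, uniformly over nearby starting points.

Hence every state has a neighborhood on which

$$\|P^n(\mathcal W,\cdot)-P^{n+1}(\mathcal W,\cdot)\|_{\rm TV}\le2-\delta$$

for some $n$ and $\delta>0$. This distance does not increase with $n$. By compactness, one pair $(n,\delta)$ works on any given ball.

*Step 2: consecutive laws merge.* By Theorem 2(a), there is a fixed ball that eventually has probability at least $3/4$ from every starting point. By Fatou's lemma, it eventually has probability at least $1/2$ from every initial law $\nu$. So there is $\delta'\in(0,1)$, independent of $\nu$, such that $\nu P^m$ and $\nu P^{m+1}$ both dominate $\delta'\nu'$ for some $m$ and some law $\nu'$.

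The law $\nu P^{m+1}$ then also dominates $\delta'\nu'P$. With $\bar P=(I+P)/2$, we can write

$$\nu P^{m+1}=\delta'\nu'\bar P+(1-\delta')\nu''$$

for some law $\nu''$. Define $S_j=\sup_\nu\lim_m\|\nu P^m\bar P^j(I-P)\|_{\rm TV}$. The decomposition gives $S_j\le\delta'S_{j+1}+(1-\delta')S_j$, so $S_j\le S_{j+1}$. The binomial expansion of $\bar P^j$ gives $S_j=\mathcal O(j^{-1/2})$. Therefore $S_0=0$.

*Step 3: conclusion.* Let $\bar V$ be $V$ truncated at its maximum over the ball of radius $L$. Inequality (23) remains true for $\bar V$ if $\Gamma$ is replaced by $\Gamma\mathbf 1\{\|\mathcal W\|\le L\}$. By Step 2, $\mathbb E\bar V(\mathcal W_i)-\mathbb E\bar V(\mathcal W_{i-1})\to0$. Take expectations and bound the last term of (23) by Theorem 2(a). ■

*Proof of Theorem 3.* We first control large iterates. Let $R$ exceed all the radii in (11) and (15), and write $r_j=\|w_j\|$. For a label-free agent $j$, take $V=(r_j^2-R^2)_+^3$. Its increment is at most

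$$3(r_j^2-R^2)_+^2U+3(r_j^2-R^2)_+U^2+|U|^3.$$

By Lemma 1, (23) holds with $\Gamma=\delta r_j^2\mathbf 1\{r_j>2R\}$. For a labeled agent, (15) gives the same conclusion with $V=(r_j-R)_+^2$, which has a Lipschitz gradient.

Apply Lemma 5 and let $L\to\infty$. The second moments of all agents are bounded in the limit by Theorem 2. The third moments of the label-free agents are bounded by (12) and Lemma 2 with $p=3$. Markov's and Hölder's inequalities therefore remove the truncation. With $\mathcal K=\{\max_jr_j\le2R\}$, we obtain

$$\limsup_{i\to\infty}\mathbb E\big[(1+\|w_{k,i}\|^2)\mathbf 1\{\mathcal W_i\notin\mathcal K\}\big]\le C\mu. \tag{24}$$

Next, $F$ is nonnegative and has a bounded Hessian. The sample gradient of its regularizer is $C\|h\|^2$-Lipschitz, and step (3) moves the state by at most $C\mu(\|h\|+\|\mathcal W_{i-1}\|)$. Hence the increment of $\mathcal W_i$ has conditional mean

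$$-\mu\nabla F(\mathcal W_{i-1})+\mathcal O\big(\mu^2(1+\|\mathcal W_{i-1}\|)\big),$$

and its conditional second moment is at most $C\mu^2(1+\|\mathcal W_{i-1}\|^2)$. So (23) holds with $V=F$ and $\Gamma=\|\nabla F\|^2$, and Lemma 5 gives

$$\limsup_{i\to\infty}\mathbb E\big[\|\nabla F(\mathcal W_i)\|^2\mathbf 1\{\mathcal W_i\in\mathcal K\}\big]\le C\mu. \tag{25}$$

Combining (24), (25), and Lemma 4 proves (18).

Under the additional hypotheses, Lemma 4 and compactness give $\alpha_0>0$ such that $\|\nabla F\|$ is bounded away from zero on $\mathcal K\cap\{m_k^\top w_k\le\alpha_0\}$. By (24) and (25),

$$\limsup_{i\to\infty}\mathbb P(m_k^\top w_{k,i}\le\alpha_0)\le C\mu.$$

If $m_k^\top w>\alpha_0$, then $\|w\|$ is bounded away from zero, and the angle $\phi$ between $\Sigma_k^{1/2}w$ and $\Sigma_k^{-1/2}m_k$ is acute. In this case,

$$\mathrm{err}_k(w)-Q(\kappa_k)=Q(\kappa_k\cos\phi)-Q(\kappa_k)\le C\sin^2\phi\le C\operatorname{dist}^2(w,\mathcal L_k).$$

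Together with (18), this proves (19). ■

## V. Conclusion

We determined the worst-case steady-state error of the semi-supervised strategy of [1] and extended its stability guarantee to agents that never receive labels. For features with a regular density, the label regularizer supplies the restoring force that these agents otherwise lack. This gives the sharp bound $\mathcal O(\mu)+\mathcal O(\eta^2/(q_k+\eta)^2)$. For Gaussian classes and the smooth regularizer, label-free agents approach their Bayes line on every connected graph, and they attain the Bayes error up to $\mathcal O(\mu)$ under a spectral condition. We have not determined whether that condition can be removed.
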